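# The Decidability Boundary for Positive ∀∃ Sentences over Word Equations with Regular Expression Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the validity problem for ∀∃ sentences over a finite alphabet with at least two letters, where word equations occur only positively. This problem is known to be undecidable with one universal and three existential quantifiers.

We prove that three is the exact threshold. With at most two existential quantifiers, validity is decidable for any number of universal quantifiers, even with arbitrary regular expression constraints. The proof gives a computable bound on the length of a shortest counterexample. We also show that if linear length constraints are allowed, then two existential quantifiers, after an unrestricted universal block, already give undecidability.

## 1 Introduction

The existential theory of word equations is decidable [14], also with regular constraints [20]. One quantifier alternation changes this. Ganesh, Minnes, Solar-Lezama and Rinard [6] prove that validity is undecidable for positive sentences with one universal and six existential quantifiers, and they suggest that their proof can be made to use fewer variables. The best known bound is Durnev's [4], with three existential quantifiers. To our knowledge, the case of two has remained open.

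This case is expressive. Two existential variables can say that one string contains another, that two strings are conjugate, or that a string begins with a square. Moreover, the equations may involve any number of universal variables, so results on two-variable equations do not settle it.

**Problem Statement:** How many existential quantifiers make the positive ∀∃ theory undecidable? Does this number drop if we allow more universal quantifiers, regular expressions, or length constraints?

### Summary of Contributions:

1. We show that validity is decidable for $\forall^*\exists^2$ sentences over positive word equations and regular constraints. With Durnev's theorem, it follows that for $k\ge1$ the positive $\forall^k\exists^\ell$ theory is undecidable **if and only if** $\ell\ge3$, with or without regular constraints. (Section 4)

2. We show that validity is undecidable for $\forall^*\exists^2$ sentences over positive word equations and length constraints. So the first result does not extend to lengths. (Section 3)

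Section 2 fixes notation, Sections 3 and 4 treat the two sides of the boundary, and Section 5 discusses earlier work and the sources of our techniques. We make no decidability claim for negated word equations, and no complexity claim.

## 2 Preliminaries

### 2.1 Syntax

Fix a finite alphabet $\Sigma$ containing distinct letters $a,b$. A *term* is a concatenation of letters and string variables. A *word equation* is an equality of terms. A *regular constraint* states that a term does, or does not, belong to a given regular set. A *length constraint* is a linear inequality between lengths of terms.

A *positive $\forall^k\exists^\ell$ sentence* has the form $\forall X_1\dots X_k\,\exists Y_1\dots Y_\ell\ \varphi$, where $\varphi$ is built from word equations by $\wedge$ and $\vee$. We say explicitly when regular or length constraints are also allowed as atoms. We write $\forall^*$ when $k$ is unrestricted.

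### 2.2 Semantics and Definitions

Variables range over $\Sigma^*$, which includes the empty word $\epsilon$. A *counterexample* is a tuple $\bar x$ of values for the universal variables such that no values of the existential variables satisfy $\varphi$. Satisfiability of word equations with regular constraints is decidable [20]. So, in the absence of length constraints, we can decide whether a given tuple is a counterexample.

A word $w$ has *period* $p\ge 1$ if $w[i]=w[i+p]$ whenever both letters exist. By the theorem of Fine and Wilf [13], a word of length at least $p+p'$ with periods $p,p'$ has period $\gcd(p,p')$.

### 2.3 The Weight of a Word

The *weight* $\|w\|_D$ is the least number of words, each with a period at most $D$, whose concatenation is $w$. Weight is subadditive, does not increase on passing to factors, and is at most $\lceil |w|/D\rceil$. A word is *$n$-light* if $\|w\|_n\le n$, and a tuple is $n$-light if all its entries are. A *break* is a word of length $2D+1$ with no period at most $D$.

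**Lemma 1.**

1. Distinct occurrences of a word with no period at most $D$ start more than $D$ positions apart.
2. If $w$ contains no break, then $\|w\|_D\le2$.
3. A word $w$ has at most $\|w\|_D(D+\Lambda)$ distinct factors of length $\Lambda\ge1$.

*Proof.* For (1), the distance between two occurrences is a period.

For (2), we may assume $|w|>2D$. Let $p\le D$ be a period of the first $2D+1$ letters. Suppose $p$ is a period of $w[1..i-1]$, and let $p'\le D$ be a period of $w[i-2D..i]$. Then $w[i]=w[i-p']=w[i-p'-p]=w[i-p]$. By induction, $w$ has period $p$.

For (3), each periodic piece contains at most $D$ such factors, and fewer than $\Lambda$ cross each junction. ∎

### 2.4 Examples

**Example 1.** The words $a^iba^j$ are all $3$-light. For fixed $n$, only finitely many of the words $(a^ib)^i$ are $n$-light.

**Example 2.** The formula $\exists Y,T,Z\,(X=YbTbTaZ\wedge Ta=aT)$ compares two neighbouring blocks of $a$'s anywhere in $X$. Such tests can check the steps of a computation. They use one variable for the comparison and two for the context. With only $T$ and $Z$, the test $X=bTbTaZ$ is tied to the start of $X$.

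## 3 The Undecidability Theorems

### 3.1 Three Existential Quantifiers

**Theorem 1 (Durnev [4]).** Over a finite alphabet with at least two letters, validity of positive $\forall\exists^3$ sentences is undecidable.

Allowing the empty word does no harm here. To exclude it, add the disjunct $X=\epsilon$ for the universal variable, and take a disjunction over the possible first letters of the existential variables.

### 3.2 Two Existential Quantifiers and Length Constraints

The next proof uses J. Robinson's idea [19] of defining multiplication from $\operatorname{lcm}(i,i+1)=i(i+1)$.

**Theorem 2.** Validity of positive $\forall^*\exists^2$ sentences with length constraints is undecidable.

*Proof.* Solvability of polynomial equations in positive integers is undecidable [16]. Put $s(i)=i(i+1)$, so that $2ij=s(i+j)-s(i)-s(j)$. Solvability therefore remains undecidable for systems of linear equations and equations $n_l=s(n_i)$ in positive unknowns $n_1,\dots,n_k$.

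Represent $n_i$ by the length of $X_i\in a^*b$. Let $\varphi$ be the disjunction of the following formulas.

- For each $i$: $X_i=\epsilon$, $X_i=Ya$, $X_i=YbcZ$ for $c\in\Sigma$, and $X_i=YcZ$ for $c\in\Sigma\setminus\{a,b\}$. One of these is satisfiable exactly when $X_i\notin a^*b$.
- For each linear equation, the two strict inequalities expressing its failure.
- For each equation $n_l=s(n_i)$, the three formulas

$$
\begin{aligned}
&X_iY=YX_i\ \wedge\ aX_iZ=ZaX_i\ \wedge\ 0<|Y|=|Z|<|X_l|,\\
&X_iY=YX_i\ \wedge\ |Y|<|X_l|<|Y|+|X_i|,\\
&aX_iZ=ZaX_i\ \wedge\ |Z|<|X_l|<|Z|+|X_i|+1.
\end{aligned}
$$

A word of $a^*b$ commutes exactly with its own powers. Hence the last three formulas are satisfiable exactly when $s(n_i)<n_l$, when $n_i\nmid n_l$, and when $n_i+1\nmid n_l$, respectively. One of these conditions holds if and only if $n_l\ne s(n_i)$. Thus $\forall\bar X\,\exists Y,Z\,\varphi$ is valid if and only if the system has no solution. ∎

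## 4 The Decidability Theorem

Throughout this section, $\Phi=\forall X_1\dots X_k\,\exists Y,Z\,\varphi$ is a positive sentence with regular constraints.

### 4.1 Proof Idea

We bound the length of a shortest counterexample. A light counterexample can be shortened by linear arithmetic (Lemma 2). The main task is to turn an arbitrary counterexample into a light one.

In each heavy entry we keep a carefully chosen prefix and suffix, and replace the middle by a short word whose pieces occur nowhere else in the tuple. Suppose some $Y,Z$ satisfy $\varphi$ for the new tuple. We show that the old middles can then be put back, which is a contradiction.

The bound on existential variables enters in Lemma 7. It forces every obstacle to putting a middle back to be described by a single unknown word.

### 4.2 Reduction to One Equation

Compute a morphism $\eta$ from $\Sigma^*$ to a finite monoid $M$ that recognizes every regular set in $\varphi$.

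The conjunction $U_1=V_1\wedge U_2=V_2$ is equivalent to $U_1aU_2U_1bU_2=V_1aV_2V_1bV_2$ [9]. So we can compute $N\ge1$ such that every conjunction of equations from $\varphi$ is equivalent to one equation $U=V$ with $|U|+|V|\le N$.

For an assignment $h$ satisfying $\varphi$, let $U=V$ represent all the equations of $\varphi$ that $h$ satisfies. Positivity gives:

> **(P)** Every solution of $U=V$ that gives each variable the same $\eta$-image as $h$ also satisfies $\varphi$.

### 4.3 From Light Counterexamples to Short Ones

**Lemma 2.** From $\Phi$ and $n$ one can compute a bound such that, if $\Phi$ has an $n$-light counterexample, it has a counterexample whose length is within that bound.

*Proof.* Put $L=4\cdot n!\cdot|M|!$. A *run* is a maximal occurrence of a factor that has length at least $2L$ and a period at most $n$. By Fine and Wilf, distinct runs share fewer than $2n$ positions.

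To *resize* a run is to change its length by a multiple of $L$, keeping its period and keeping its length at least $2L$. Its first and last $L$ letters are unchanged, so runs can be resized independently. The runs of the new word are exactly the resized runs, because any other run would miss the altered parts. Thus resizing is reversible. It also preserves $\eta$: the first $L$ letters of a run form an $|M|!$-th power, whose image is idempotent.

In an $n$-light word, every run contains the first position of one of the periodic pieces, and each position lies in at most two runs. So an $n$-light tuple has at most $2kn$ runs. Fewer than $2Lkn$ of its letters lie outside runs.

Let $h$ satisfy $\varphi$, with at most $2kn$ runs in the values of $\bar X$, and put $W=h(U)=h(V)$. A run of $h(Y)$ or $h(Z)$ is *inner* if it is neither a prefix nor a suffix of that value. All other runs of values are *visible*. There are at most $2kn+4$ visible runs, and we introduce an unknown for the length of each.

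Consider all linear forms in these unknowns whose coefficients are natural numbers with sum at most $N$, and whose constant term lies in $\{0,\dots,2LN\}$. The *system of $h$* requires that:

- each unknown is at least $2L$ and has the same residue modulo $L$ as under $h$;
- any two forms that are equal under $h$ are equal.

These systems belong to a finite computable family.

Take any solution of the system. For an integer $i$, let $F(i)$ be the new value of any form whose old value is $i$, and let $F(i)=i$ if there is no such form. Then $F(i)\equiv i\pmod L$, and $i\ge2L$ implies $F(i)\ge2L$. Resize the visible runs as the solution prescribes, and resize each inner run of length $i$ to length $F(i)$.

Consider a run $\sigma$ of $W$ and one side of the equation. Either $\sigma$ is an inner run on that side, or the symbols of that side cut it into at most $N$ parts, each a visible run or shorter than $2L$. In the second case its length is given by a form. In both cases its new length is $F(|\sigma|)$. Every run of a value occurring in the equation lies in a run of $W$, so the two sides change identically. By (P), the new assignment satisfies $\varphi$.

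For each $r\le2kn$, project the systems onto the $r$ run lengths of $\bar X$. These projections and the residue classes modulo $L$ partition $\{2L,2L+1,\dots\}^r$ into finitely many Presburger-definable cells. Compute a point in every nonempty cell [18].

Given an $n$-light counterexample $\bar x$, resize it to the chosen point of its cell. The result has computably bounded length. If it extended to a satisfying assignment, the projected system of that assignment would also contain the run lengths of $\bar x$. Resizing back would then satisfy $\varphi$ at $\bar x$, which is impossible. ∎

### 4.4 Patterns and Parameters

Fix a counterexample $\bar x$. A *pattern* is a word $\Pi$ over $\Sigma\cup\{T\}$, where $T$ is a new symbol. We write $\Pi(\tau)$ for the result of substituting $\tau$ for $T$.

The *size* of $\Pi$ over a set $\mathcal S\subseteq\{x_1,\dots,x_k\}$ is the least number of factors needed to write it, in the free group on $\Sigma\cup\{T\}$, as a product of elements of $\Sigma\cup\mathcal S\cup\{T\}$ and their inverses. Put

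$$R=30N^2,\qquad \nu=(2|\Sigma|+2k+3)^R.$$

A pattern is *small* if its size is at most $R$. A *constant* is a small pattern without $T$. There are at most $\nu$ small patterns, although they may be long words.

**Parameters.** For each $n\ge1$, compute a morphism $\theta$ from $\Sigma^*$ to a finite monoid that refines $\eta$ and recognizes all the sets

$$\eta^{-1}(\lambda)\,v\,\eta^{-1}(\lambda')\qquad(\lambda,\lambda'\in M,\ |v|\le n).\tag{1}$$

Let $q$ be the size of that monoid. Put $\kappa=Rn$ and $C=10R\kappa$. For $m\ge1$, put

$$\Lambda=2qm,\qquad G=2q+N\Lambda^2,\qquad D=n+\big((k+4)\nu^3+1\big)G.$$

Choose the least $m$ such that

$$kN\Lambda\,\big(k(2C+8)+2\big)(D+\Lambda)<2^m.\tag{2}$$

It exists because the left side is polynomial in $m$. Finally, put $H=3D+1$ and $f(n)=H+2C+2q+7$. The function $f$ is computable from $\Phi$ and does not depend on $\bar x$.

**Choice of $n$.** List the lengths of all constants over $\{x_1,\dots,x_k\}$ and, for each $i$, the least $r\ge1$ such that $x_i$ is $r$-light. The list has at most $\nu+k$ numbers. Let $n_0=1$ and $n_{i+1}=f(n_i)$. For some $i\le\nu+k$, the interval $(n_i,n_{i+1}]$ contains no listed number. Fix $n=n_i$ with its parameters, and write $\|w\|$ for $\|w\|_D$.

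Let $J$ be the set of indices $j$ such that $x_j$ is not $n$-light. **From now on, sizes and constants are taken over $\{x_i:i\notin J\}$.** We have:

- **(F1)** $\|x_j\|>f(n)$ for $j\in J$.
- **(F2)** A constant of length less than $H$ has length at most $n$.
- **(F3)** Every constant has weight at most $\kappa$.
- **(F4)** If $\Pi$ is small and $\Pi(\xi)$ has a factor of weight at least $C$, then $T$ occurs in $\Pi$ and $\|\xi\|\ge8\kappa$. In particular, $|\xi|\ge H+G$, and $\xi$ is not a factor of a constant.

The first two facts follow from the choice of $n$. For (F3), free reduction leaves one contiguous part, possibly empty, of each of at most $R$ factors. For (F4), a pattern of size $r$ has at most $r$ occurrences of $T$, and its maximal $T$-free factors have size at most $r$. Hence $\|\Pi(\xi)\|\le R\|\xi\|+(R+1)\kappa$.

**Lemma 3.** Let $\Pi,\Pi'$ be patterns whose sizes sum to $r\le R$. Suppose $\xi$ is not a factor of a constant and $\Pi(\xi)$ is a suffix of $\Pi'(\xi)$. After the longest common suffix of the patterns is deleted, there is a constant $w$ of size at most $r$ for which one of the following holds.

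1. $\Pi=w$, and $w$ is a proper suffix of $\xi$. If $w\neq\epsilon$, then $\Pi'$ ends in $T$.
2. $w\ne\epsilon$, one pattern ends in $T$ and the other in $Tw$, and $\xi$ is a suffix of a power of $w$.

If $\Pi\ne\Pi'$ and $\Pi(\xi)=\Pi'(\xi)$, then case 2 holds. The mirror statements hold for prefixes.

*Proof.* If either pattern becomes empty, then $\Pi$ does, and case 1 holds. Otherwise one ends in $T$, and the other has a nonempty maximal $T$-free suffix $w$. This $w$ is a maximal $T$-free factor of an original pattern or a quotient of two such factors, so its size is at most $r$.

If $w$ is preceded by $T$, then $\xi$ is a suffix of $\xi w$, and therefore of a power of $w$. Otherwise $w$ is the whole pattern. Since $\xi$ is not a factor of $w$, that pattern is $\Pi$, and case 1 holds. In case 1, the values can have equal length only if both remaining patterns are empty. ∎

### 4.5 Constructing a Light Tuple

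Fix $j\in J$. An *ending* is the suffix of length $H$, when it exists, of one of the following words, where $u,u',v,w$ are constants:

- **(E1)** $w^Hv$, where $w\ne\epsilon$;
- **(E2)** $(x_lw^{-1})v$, where $l\in J$ and $w$ is a suffix of $x_l$;
- **(E3)** $e^Hv$, where $u\neq\epsilon$ and $e$ is the prefix of length $|u|$ of $u'u$ or of $u'x_j$.

A word is *rigid* for $j$ if it has an ending as a suffix, or if it equals $\Pi(\tau)$ for a small pattern $\Pi$ with at least two occurrences of $T$. There are at most $(k+4)\nu^3$ endings and small patterns in total.

**Lemma 4.** The word $x_j$ has a prefix $\alpha_j$ with $C\le\|\alpha_j\|\le C+3$ such that no word $\alpha_j\gamma$ with $1\le|\gamma|\le G$ is rigid for $j$.

*Proof.* Take the shortest prefix of weight $C$, and let $\omega=x_j[p+1..p+2D+1]$ be the first break that starts after it. This break exists by (F1) and Lemma 1(2). The same facts show that $|x_j|>p+3D$, and that every prefix of length between $p+2D+1$ and $p+3D$ has weight between $C$ and $C+3$.

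Let $I=\{p+2D+2,\dots,p+3D+1\}$. Call $i\in I$ *bad* if some rigid word of length $i$ has the form $\alpha\gamma$, where $|\gamma|\le G$ and $\alpha$ is a prefix of $x_j$ of length at least $p+2D+1$.

Each ending accounts for at most one bad number. Indeed, the last $H$ letters of $\alpha\gamma$ contain $\omega$ at offset $H-i+p$, and Lemma 1(1) applies.

Now fix a small pattern $\Pi=uTu'T\cdots$, and suppose $\alpha\gamma=\Pi(\tau)$. By (F4), $\|\tau\|\ge8$. Let $\rho$ be the shortest prefix of $\tau$ with no period at most $D$. Since $\|\rho\|\le2$, at least $G$ letters of $\tau$ follow it. Hence both $u\rho$ and $u\tau u'\rho$ are prefixes of $x_j$.

The first of these shows that $\rho$ depends only on $\Pi$ and $x_j$. The second, with Lemma 1(1), shows that distinct possible values of $|\tau|$ differ by more than $D$. So $\Pi$ also accounts for at most one bad number.

By the choice of $D$, the set $I$ contains $G$ consecutive numbers $i+1,\dots,i+G$ that are not bad. Take $|\alpha_j|=i$. ∎

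Choose a suffix $\beta_j$ by the mirror image of this construction. By (F1), we can write $x_j=\alpha_j\mu_j\beta_j$ with $\|\mu_j\|>2q$.

**Lemma 5.** There are words $g_j$, for $j\in J$, with $|g_j|\le G$ and $\theta(g_j)=\theta(\mu_j)$, and with the following property. Put $x'_j=\alpha_jg_j\beta_j$ for $j\in J$, and $x'_i=x_i$ otherwise. Then each $g_j$ has $N\Lambda$ distinct factors, of a common length between $2$ and $\Lambda$, that each occur exactly once in the whole tuple $\bar x'$.

We call these factors the *tags* of $g_j$.

*Proof.* Read $\mu_j$ in the $q$-state automaton given by right multiplication in the monoid of $\theta$. Suppose every visited state had at most one outgoing transition inside its strongly connected component. Then $\mu_j$ would consist of at most $q$ pieces of period at most $q$, separated by single letters. This contradicts $\|\mu_j\|>2q$.

So some visited state has loops $r_0,s_0$ of length at most $q$ with different first letters. Put $r=r_0s_0$ and $s=s_0r_0$. These are distinct words of equal length. There are words $u,w$ of length less than $q$ such that $\theta$ maps all of $u\{r,s\}^*w$ to $\theta(\mu_j)$. Let

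$$g_j=u\,\zeta_1\cdots\zeta_{N\Lambda}\,w,$$

where the $\zeta_i$ are drawn uniformly from $\{r,s\}^m$, independently for all $i$ and $j$.

Fix all choices except one word $\zeta$. Outside its slot, $\bar x'$ consists of fixed words of total weight at most $k(2C+8)$. By Lemma 1(3), at most $k(2C+8)(D+\Lambda)$ values of $\zeta$ occur there.

A second occurrence that overlaps the slot has one of fewer than $2\Lambda$ shifts. Each shift determines $\zeta$, as the periodic continuation of the letters next to the slot. By (2) and the union bound, some choice makes every $\zeta$ occur only once. ∎

Since $\|x'_j\|\le2C+7$, the tuple $\bar x'$ is $f(n)$-light. It remains to prove that it is a counterexample.

### 4.6 Marked Solutions

Suppose that $h$ satisfies $\varphi$ and $h(\bar X)=\bar x'$. Let $U=V$ be as in (P).

In any solution, two positions *face* each other if they give the same position of the solution word, one through $U$ and one through $V$. Positions are *linked* if a chain of facing positions joins them. Introduce new letters $c_j$, for $j\in J$, called *markers*.

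**Lemma 6.** There are words $K_j\in\Sigma^*$ and a solution $\tilde h$ of $U=V$ over $\Sigma\cup\{c_j:j\in J\}$ such that:

1. substituting $K_j$ for each $c_j$ turns $\tilde h$ into $h$;
2. $\tilde h(X_i)=x_i$ for $i\notin J$, and $\tilde h(X_j)=P_jc_jQ_j$ for $j\in J$, where $P_j,Q_j\in\Sigma^*$, $|P_j|\le|\alpha_j|+G$ and $|Q_j|\le|\beta_j|+G$;
3. every occurrence of $c_j$ in a value is linked to the one in $\tilde h(X_j)$;
4. for each $j\in J$, some value begins with $c_j$ and some value ends with $c_j$.

*Proof.* There are fewer than $N$ junctions between consecutive symbols of $U$ or of $V$. Each is crossed, in the solution word, by fewer than $\Lambda$ tags of $g_j$. So some tag $\zeta$ of $g_j$ never crosses a junction. Each of its occurrences then lies inside a variable on both sides.

Consequently, every position linked to the start of $\zeta$ in $x'_j$ starts an occurrence of $\zeta$ inside a value. These positions face no explicit letter of the equation, and only one of them lies in $\bar x'$. Replace their common letter by $c_j$, and let $K_j$ be that letter. This gives properties 1–3.

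Suppose no value begins with $c_j$, and let $d$ be the last letter of $P_j$. By induction along chains, every $c_j$ is preceded by $d$ within its value. Replace $dc_j$ by $c_j$ everywhere, and replace $K_j$ by $dK_j$. The result is a shorter solution with properties 1–3. Repeating this step and its mirror image gives property 4. ∎

A variable is *marked* if its value under $\tilde h$ contains a marker. Its *head* $\operatorname{hd}(S)$ is the part before its first marker, and its *tail* $\operatorname{tl}(S)$ is the part after its last marker.

The markers cut a word into possibly empty *gaps*. Seen from either side of the equation, a gap of $W=\tilde h(U)$ either lies between two markers of one variable occurrence, or has the *crossing form*

$$\operatorname{tl}(S)\ \tilde h(A)\ \operatorname{hd}(S').\tag{3}$$

Here $A$ is a sequence of unmarked symbols of that side. The tail or the head is omitted at the two ends of $W$.

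Follow a chain of linked markers, and look at the gap of $W$ to the left of each. This word cannot change as the chain passes through a marker that is not first in its value. Every marker is linked to the only marker of some $X_j$. Hence **every gap between two markers of a value equals a word of the form (3)**.

**Lemma 7.** Suppose $|P_j|>|\alpha_j|$ for some $j\in J$. Then $U=V$ has a solution $\hat h$, which uses $T$ as one more letter, such that:

- substituting some $\tau\in\Sigma^*$ for $T$ turns $\hat h$ into $\tilde h$;
- $\hat h(X_j)=uTv\,c_jQ_j$ with $|v|\le n$, and $\hat h(X_i)=\tilde h(X_i)$ for $i\ne j$;
- $u$, $Q_j$, and all $P_i,Q_i$ with $i\in J\setminus\{j\}$ are constants.

*Proof.* Write $P=P_j$. By Lemma 4, $\|P\|\ge C$ and $P$ is not rigid for $j$.

**Step 1: the first and last mismatch.** Since $P\ne\epsilon$, the value of $Y$ or of $Z$ begins with $c_j$. The sequences of marked variables in $U$ and in $V$ must differ. Otherwise each marker would face only itself, contrary to Lemma 6(3). Neither sequence is a proper prefix or suffix of the other, because both sides contain equally many markers.

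At the first mismatch we find distinct variables $S,S'$ whose first markers face each other. Comparing the gaps to their left gives

$$\tilde h(A)\operatorname{hd}(S)=\tilde h(B)\operatorname{hd}(S'),\tag{4}$$

where $A,B$ consist of unmarked symbols and $|A|+|B|\le N$. The last mismatch gives the mirror relation for two distinct variables with the same last marker.

In Steps 2 and 3 we prove the following.

> **(∗)** For a single word $\tau$, each head and tail is the value at $\tau$ of a pattern of size at most $5N^2$. The value of each unmarked variable is the value at $\tau$ of a pattern of size at most $3N$. No $T$ occurs in the patterns for the $P_i$ with $i\ne j$, or for the $X_i$ with $i\notin J$.

**Step 2: only one existential variable is marked.** Say it is $Y$, and put $z=\tilde h(Z)$. Then $\operatorname{hd}(Y)=\epsilon$, and the pair in (4) is $\{X_j,Y\}$. All other heads are empty by Lemma 6(4). Reading $Z$ as $T$, we can write (4) as

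$$A(z)\,P=B(z)$$

for patterns $A,B$ whose sizes sum to at most $N$. By (F4), $\|z\|\ge8\kappa$, and $B$ ends in $Tv$ for a constant $v$. The last $H$ letters of $P$ are those of $zv$.

Likewise, all tails are empty except possibly one, say $\xi$. It satisfies $\xi E(z)=F(z)$ for patterns $E,F$ whose sizes sum to at most $N$. Apply Lemma 3 to $E,F$. Case 2 would give $P$ an ending of type (E1). So case 1 holds, with a constant suffix $w$ of $z$.

Next apply the prefix version of Lemma 3 to $A,B$. Suppose case 2 holds. After cancellation, one pattern begins with $T$ and the other with $uT$, where $u\ne\epsilon$. Thus $z$ is a prefix of a power of $u$, it begins with $u$, and $uz=ze$ for a word $e$ of length $|u|$.

On the side beginning with $T$, let $u'$ be the maximal $T$-free factor after that $T$. After $zu'$ comes another $z$, or $P$, or the end of the word. Therefore $e$ is a prefix of $u'u$ or of $u'P$.

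We also have $|P|\ge|u|+G$. Otherwise the part of $P$ inside each occurrence of $z$ in $B(z)$ would have weight at most $2\kappa+1$, and so

$$\|P\|\le R(2\kappa+1)+(R+1)\kappa<C.$$

Hence the first $|u|$ letters of $P$ lie in $\alpha_j$, and $e$ is a prefix of $u'u$ or of $u'x_j$. Since $uz=ze$, the word $z$ is a suffix of a power of $e$. So $P$ has an ending of type (E3), a contradiction.

Thus case 1 holds here too, with a constant prefix $u$ of $z$. Since $\|z\|>2\kappa$, we can write $z=u\tau w$. Substitute $uTw$ for $T$ in $A,B,E,F$. By case 1, the quotients $A^{-1}B$ and $FE^{-1}$ are now patterns. They have size at most $3N^2$, and their values at $\tau$ are $P$ and $\xi$. This proves (∗).

**Step 3: both existential variables are marked.** Now the words $\tilde h(A)$ and $\tilde h(B)$ in (3) and (4) are constants of size at most $N$.

Form one *cluster* from the pair in (4), and a singleton cluster from every other marked variable. There are $|J|+1$ clusters. Within a cluster, all variables have the same first marker. By (4), their heads have the form $d\xi$, where $\xi$ is the shortest head in the cluster and $d$ has size at most $N$.

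By Lemma 6(4), each of the $|J|$ markers has a cluster with $\xi=\epsilon$. So at most one cluster has $\xi\ne\epsilon$. Since $P$ is not a constant, this exceptional cluster exists and contains $X_j$. Call its shortest head $t'$. Then $\|t'\|\ge C-\kappa>\kappa$.

The mirror argument gives a word $t$ such that every tail has the form $e$ or $te$, with $e$ a constant of size at most $N$.

Follow a chain from the marker of $X_j$ to a marker that begins a value. Among the first markers on this chain, take two consecutive ones, the former in the exceptional cluster and the latter outside it. Their left gaps agree, so

$$y\,w\,d\,t'=y'\,w'\,d'.$$

Here $y,y'$ are tails or empty, and $w,d,w',d'$ are constants of size at most $N$.

The word $t'$ is not a factor of a constant. So $y'$ has the form $te$. The word $y$ does not, since we could then cancel $t$. The equation therefore reads $Ft'=tF'$, with constants $F,F'$ of size at most $3N$. As $t'$ is not a suffix of $F'$, there is a word $\tau$ with $t'=\tau F'$ and $t=F\tau$. This proves (∗).

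**Step 4: the word $\tau$ is unconstrained.** By (F4), $\|\tau\|\ge8\kappa$, and the pattern for $P$ contains $T$. Since $P$ is not rigid, this pattern is $uTv$ for constants $u,v$. By (E1) we have $|v|<H$, and (F2) gives $|v|\le n$.

Suppose the pattern for some $Q_l$ contains $T$. Then $Q_l$ ends in $\tau w$ for a constant $w$. Since $|\tau|\ge H+G$ and $|Q_l|\le|\beta_l|+G$, the last $H+|w|$ letters of $Q_l$ form a suffix of $x_l$. So $P$ has an ending of type (E2), a contradiction. Hence every $Q_l$ is a constant.

Define $\hat h$ by keeping all markers and replacing heads, tails and unmarked values by their patterns. For each gap between two markers of a value, choose a representation (3) and use the corresponding product of patterns. Substituting $\tau$ for $T$ recovers $\tilde h$.

The words $\hat h(U)$ and $\hat h(V)$ have the same sequence of markers. Their corresponding gaps are patterns of size at most $13N^2$ that agree at $\tau$. If two such patterns differed, Lemma 3 would make $\tau$ a suffix of a power of a nonempty constant. Then $P$ would have an ending of type (E1). Hence $\hat h(U)=\hat h(V)$. ∎

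### 4.7 Decidability Theorem

**Lemma 8.** If $\Phi$ has a counterexample, it has an $n_{\nu+k+1}$-light counterexample.

*Proof.* It suffices to show that $\bar x'$ is a counterexample. Suppose it is not, and take $h,\tilde h$ as in Section 4.6.

Call $i\in J$ *safe* if $|P_i|\le|\alpha_i|$ and $|Q_i|\le|\beta_i|$. For safe $i$, the word $K_i$ contains all of $g_i$. Replacing that factor by $\mu_i$ gives a word $K'_i$ with $P_iK'_iQ_i=x_i$ and $\eta(K'_i)=\eta(K_i)$.

If every index is safe, substitute $K'_i$ for $c_i$ in $\tilde h$. By (P), this satisfies $\varphi$ at $\bar x$, a contradiction.

Otherwise, by left-right symmetry, we may assume $|P_j|>|\alpha_j|$ for some $j$. Apply Lemma 7. Constants have weight less than $C$, so every other index is safe. For the same reason, $\alpha_j=u\alpha'$ and $\beta_j=\beta'Q_j$ for some words $\alpha',\beta'$. Then

$$\alpha'g_j\beta'=\tau\,v\,K_j.$$

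We have $\theta(g_j)=\theta(\mu_j)$ and $|v|\le n$, and $\theta$ recognizes the sets (1). It follows that

$$\alpha'\mu_j\beta'=\tau'\,v\,K'_j$$

for some words with $\eta(\tau')=\eta(\tau)$ and $\eta(K'_j)=\eta(K_j)$.

In $\hat h$, substitute $\tau'$ for $T$ and $K'_i$ for each $c_i$. This solution sends $\bar X$ to $\bar x$ and has the same $\eta$-images as $h$. By (P) it satisfies $\varphi$, again a contradiction. ∎

**Theorem 3.** Validity of positive $\forall^*\exists^2$ sentences with regular constraints is decidable. From such a sentence one can compute a bound on the length of a shortest counterexample, if one exists.

*Proof.* Compute $n_{\nu+k+1}$ and apply Lemma 2 to it. By Lemma 8, an invalid sentence has a counterexample within the resulting bound. Test the finitely many tuples within that bound, using [20]. ∎

Theorems 1 and 3 together give the boundary.

**Corollary 4.** Let $|\Sigma|\ge2$ and $k\ge1$. Validity of positive $\forall^k\exists^\ell$ sentences, with or without regular constraints, is decidable if $\ell\le2$ and undecidable if $\ell\ge3$.

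## 5 Related Work

Marchenkov [15] proved that the positive ∀∃ theory of a free semigroup is undecidable. Durnev [4] reduced the prefix to $\forall\exists^3$. His theorem is the closest earlier result, and it supplies the undecidable half of Corollary 4. Ganesh et al. [6] gave a proof through two-counter machines. They also obtained a corollary with length-bounded existential quantifiers. Theorem 2 uses fewer existential quantifiers than that corollary, but more universal ones. Kristiansen and Murwanashyaka [11] count quantifiers in related theories that have bounded quantification as a primitive.

On the decidable side, Day et al. [2] settle the positive ∃∀ fragment, in which the quantifiers come in the opposite order. Work on two-variable equations [1, 7] restricts the total number of variables, whereas Theorem 3 restricts only the existential ones. Universality of languages expressed by word equations is undecidable in general [3]. Theorem 3 decides it for positive formulas with two auxiliary variables.

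Several of our tools are standard. Linked positions come from the method of Karhumäki, Mignosi and Plandowski [9]. The use of factors that cross no junction goes back to Plandowski and Rytter [17]. Step 1 of Lemma 7 is the first-mismatch argument familiar from the defect theorem [13]. Lemma 2 adapts the linear systems used to bound the exponent of periodicity [10], which also underlie Jeż's block compression [8]. The new ingredients are the one-parameter description in Lemma 7 and the choice of cutting points in Lemma 4.

Gambhir [5] recently proved that even the existential theory with length constraints is undecidable; see also [21]. Theorem 2 does not use these results. It concerns a different restriction, to two existential variables, and rests on the known link between length constraints and divisibility [12].
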